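# On the Proof of the Simple Bayesian Classifier's Optimality under Zero-One Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simple Bayesian classifier can minimize the misclassification rate even when its probability estimates are wrong. Domingos and Pazzani (1997) gave a necessary and sufficient condition for this to happen. This article proves their theorem in three sentences, by reading the condition as saying that some answer is both optimal and permitted by the classifier. The proof needs neither the original's separate treatment of three ranges of the class probability nor the excess-loss identity used in textbooks. It also shows that the published statement needs a qualification about ties. The accompanying results, on the volume of the region of optimality and on conjunctions and disjunctions, receive shorter proofs as well, the latter under weaker hypotheses. The saving is small for the main theorem, whose known proofs were already short, and larger for the other two.

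**Keywords:** Naive Bayesian classifier, zero-one loss, local optimality, ties, conjunctive concepts

## 1. Introduction

A two-class problem asks for a label, $+$ or $-$, for an example $E=(v_1,\ldots,v_a)$ that lists the values of attributes $A_1,\ldots,A_a$. The *simple Bayesian classifier* computes two scores,

$$r=P(+)\prod_{j=1}^{a}P(A_j=v_j\mid +),\qquad s=P(-)\prod_{j=1}^{a}P(A_j=v_j\mid -), \tag{1}$$

and returns a class with the highest score. The factors may be exact or estimated from data. Let $p=P(+\mid E)$ be the true probability of the positive class. If the factors are exact and the attributes are independent given the class, then $p=r/(r+s)$ and no classifier can do better (Duda & Hart, 1973).

Domingos and Pazzani (1997) showed that much less is needed. Their main result, Theorem 1 of their article, characterizes optimality on $E$ by the condition

$$\left(p\ge\tfrac12\ \wedge\ r\ge s\right)\ \vee\ \left(p\le\tfrac12\ \wedge\ r\le s\right). \tag{2}$$

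They deduced that the classifier is optimal on half of the space of triples $(p,r,s)$. They also proved that it is optimal for conjunctions and disjunctions, where independence fails. The present article proves these results directly from the definitions.

Section 2 reviews earlier proofs. Section 3 gives an example that shows why ties matter. Section 4 proves the main theorem and its corollary, and Section 5 treats global optimality. Section 6 compares the proofs with their predecessors.

## 2. Proofs of optimality in the literature

Domingos and Pazzani considered $p>\frac12$ and $p<\frac12$ in turn. In each case they found the minimum loss and matched it with a strict inequality between $r$ and $s$. They then used the case $p=\frac12$ to pass to the weak inequalities in Condition 2.

The shortest alternative known to me uses a standard identity (Devroye, Györfi, & Lugosi, 1996, Chapter 2). Code the classes $+$ and $-$ as 1 and 0. Let $g$ be the answer given, and let $g^*$ be 1 if $p>\frac12$ and 0 otherwise. Then the losses of the two answers on $E$ satisfy

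$$L(g)-L(g^*)=(2p-1)(g^*-g)=|2p-1|\cdot\mathbf 1\{g\ne g^*\}. \tag{3}$$

Friedman (1997) used this relation to explain why biased probability estimates can classify well. A compact derivation of the first equality appears in Williamson, Gilbert, Simon, and Carone (2020, Section 10.1).

Langley, Iba, and Thompson (1992) analyzed the classifier's average-case behavior on conjunctions of independent Boolean attributes. Domingos and Pazzani proved optimality for conjunctions under the uniform distribution by counting rows of the truth table. Rish, Hellerstein, and Thathachar (2001) extended this to nominal attributes, for concepts in which one class contains a single example. Zhang, Ling, and Zhao (2000) showed that what the classifier can learn depends strongly on the sampling distribution.

Other optimality results concern different statements. Kuncheva (2006) treated two binary attributes with equal class-conditional covariances and equiprobable classes. Kupervasser (2002) studied squared error averaged over models of dependence.

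The facts used below are classical: an optimal answer is a most probable class (Duda & Hart, 1973; see also Gneiting, 2017), and a scoring rule can be judged by which classes maximize it (e.g., Tewari & Bartlett, 2007). The point made here is that Condition 2 already expresses this comparison, so no intermediate calculation is needed.

## 3. An example with and without ties

Let two Boolean attributes be uniformly distributed, and let the classifier use exact probabilities. Table 1 gives its scores for two concepts.

*Table 1.* True probabilities and scores for conjunction and exclusive OR.

| Example | $(p,r,s)$ for conjunction | $(p,r,s)$ for exclusive OR |
|---|---|---|
| $(1,1)$ | $(1,\ 1/4,\ 1/12)$ | $(0,\ 1/8,\ 1/8)$ |
| $(1,0)$ or $(0,1)$ | $(0,\ 0,\ 1/6)$ | $(1,\ 1/8,\ 1/8)$ |
| $(0,0)$ | $(0,\ 0,\ 1/3)$ | $(0,\ 1/8,\ 1/8)$ |

For the conjunction, the estimate $r/(r+s)$ at $(1,1)$ is $3/4$ instead of 1, but every answer is correct.

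For exclusive OR, Condition 2 holds on every example, because $r=s$. Yet a classifier that breaks ties with a fair coin, as Note 1 of Domingos and Pazzani allows, errs half of the time on a noise-free concept. At a tie, therefore, the condition can only mean that an optimal answer is *available* to the classifier. The next section states and proves the theorem in this form.

## 4. Local optimality

Fix an example $E$. In this section $r$ and $s$ may be any real numbers, so the results cover estimates from finite samples, with or without smoothing.

**DEFINITION 1** *The* zero-one loss *of an answer is its probability of being wrong: $1-p$ for $+$, and $p$ for $-$. An answer is* optimal *if no answer has smaller loss. A classifier is* locally optimal *for $E$ if it gives an optimal answer.*¹

**DEFINITION 2** *An answer is* permitted *if no answer has a higher score. The Bayesian classifier gives a permitted answer. If both are permitted, its choice is called* breaking the tie.

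**THEOREM 1** (Domingos & Pazzani, 1997) *The Bayesian classifier is locally optimal for $E$, for some way of breaking the tie if there is one, iff Condition 2 holds.*

**Proof:** The answer $+$ is optimal iff $1-p\le p$, that is, iff $p\ge\frac12$, and it is permitted iff $r\ge s$. For the answer $-$, both inequalities are reversed. Thus Condition 2 says exactly that some answer is both optimal and permitted. ∎

The clause about ties gives up nothing that is true in the published statement. If $r\ne s$ there is no tie, and if $p=\frac12$ both answers are optimal, so in these cases the clause can be deleted. They are the cases that the original proof addresses. In the remaining case, $r=s$ and $p\ne\frac12$, Condition 2 holds but just one of the two permitted answers is optimal. With a fair coin, the classifier is therefore locally optimal iff Condition 2 holds and this remaining case does not occur.

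To measure the region of optimality, Domingos and Pazzani let $p$ vary freely, independently of the scores. The space of triples is then $[0,1]\times V$, where $V\subseteq[0,1]^2$ is the set of valid pairs $(r,s)$. The shape of $V$ plays no role.²

**COROLLARY 1** *For any measurable $V\subseteq[0,1]^2$, and however ties are broken, the Bayesian classifier is locally optimal on half the volume of $[0,1]\times V$.*

**Proof:** Discard the plane $r=s$, which has no volume. Each remaining pair $(r,s)$ fixes the answer, and a fixed answer is optimal on an interval of values of $p$ of length $\frac12$. Integrate over $V$. ∎

By comparison, $r$ and $s$ have zero squared error as estimates of $p$ and $1-p$ only on the segment $\{(p,p,1-p):0\le p\le1\}$. This set has dimension one, against three for the region of Corollary 1 when $V$ has positive area. That is the sense in which Domingos and Pazzani call the former a second-order infinitesimal fraction of the latter.

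The proof also shows a limitation of the corollary. It applies to every measurable rule that chooses its answer from $(r,s)$, including the rule that always answers $+$. The fraction $\frac12$ thus reflects the tolerance of zero-one loss. Evidence for the Bayesian classifier in particular must come from results that use Equation 1, such as Theorem 3 below.

## 5. Global optimality

A classifier is *globally optimal* on a set of examples if it is locally optimal for each of them. It is globally optimal for a problem if this holds for all examples that can occur.

### 5.1. A necessary and sufficient condition

**THEOREM 2** (Domingos & Pazzani, 1997) *The Bayesian classifier is globally optimal on a set of examples, for some way of breaking any ties, iff each of the examples satisfies Condition 2.*

**Proof:** Apply Theorem 1 to each example. ∎

### 5.2. Sufficient conditions

Now let the attributes be nominal and the factors in Equation 1 exact. For $j=1,\ldots,n$, where $n\le a$, let the *literal* $L_j$ be the event that $A_j$ takes a specified value. Assume that both classes have positive probability.³

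**THEOREM 3** *Let the class $+$ be the conjunction $L_1\wedge\cdots\wedge L_n$. Suppose that each of $A_{n+1},\ldots,A_a$ is independent of the class, and that*

$$P(+)\ \ge\ \prod_{j=1}^nP(L_j). \tag{4}$$

*Then the Bayesian classifier labels every example of positive probability correctly, without ties, and so is globally optimal.*

**Proof:** A negative example violates some literal, so $r$ has a zero factor. Every factor of $s$ is positive, because the example itself occurs in class $-$. Hence $r<s$.

For a positive example, cancel the equal, positive factors that $A_{n+1},\ldots,A_a$ contribute to $r$ and $s$. Since $P(L_j)$ is a weighted average of $P(L_j\mid-)$ and $P(L_j\mid+)=1$, we have $P(L_j\mid-)\le P(L_j)$. By Inequality 4,

$$s=P(-)\prod_{j=1}^nP(L_j\mid-)\ \le\ P(-)\,P(+)\ <\ P(+)=r.\qquad∎$$

**COROLLARY 2** *If the attributes are Boolean and mutually independent, the Bayesian classifier is globally optimal for conjunctions and for disjunctions of literals.*

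**Proof:** For a conjunction, independence gives both hypotheses of Theorem 3, with equality in Inequality 4. Exchanging the names of the classes turns a disjunction into a conjunction of the negated literals. ∎

The independence assumed here is unconditional. Given the class, the attributes are in general dependent, as in the conjunction of Table 1. Taking the uniform distribution in Corollary 2 gives Theorems 7 and 8 of Domingos and Pazzani.

Those authors also state informally that, for non-uniform distributions, $P(+)>2^{-n}$ is enough. This is false. Let $n=a=3$, and give probability $1/7$ to the positive example $(1,1,1)$ and $2/7$ to each of $(0,1,1)$, $(1,0,1)$ and $(1,1,0)$. Then $P(+)>1/8$, but on the positive example

$$s=\frac67\left(\frac23\right)^3=\frac{16}{63}>\frac{9}{63}=r.$$

The inequalities are strict, so the failure persists if the other four examples receive small positive probabilities.

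## 6. How much simpler are these proofs?

For Theorem 1 there are two proofs to compare with. The original examines three ranges of $p$ and then relaxes strict inequalities to weak ones, and that last step is where the case $r=s$ is lost. The textbook route introduces the reference answer $g^*$, derives Equation 3, finds where it vanishes, and translates "$p=\frac12$ or $g=g^*$" back into inequalities on $p$, $r$ and $s$.

The proof in Section 4 omits these steps. Each of the four inequalities in Condition 2 is one definition applied to one answer, so both implications and all boundary cases are obtained together. The gain is nevertheless modest. It comes from removing steps from an argument that was already elementary, and involves no new technique. Equation 3 remains the better tool when the size of the excess loss is wanted.

For Corollary 1, the original proof slices the space at fixed $p$ and uses Theorem 1 to show that the optimal regions above and below $p=\frac12$ are complementary. It then adds their contributions. Slicing at fixed $(r,s)$ uses the same symmetry, but every slice has the same measure, so no areas have to be compared and Theorem 1 is not needed.

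For conjunctions, the division into negative and positive examples and the zero-factor observation are due to Domingos and Pazzani. Their proof goes on to compute the priors and conditional probabilities from the truth table, in order to obtain $P(L_j\mid-)=(2^{n-1}-1)/(2^n-1)<\frac12$. The averaging inequality $P(L_j\mid-)\le P(L_j)$ replaces all of this counting, and removes the need for a uniform distribution.

## 7. Conclusions and future work

The condition of Domingos and Pazzani states that the optimal answers and the permitted answers have a member in common. Reading it this way proves their main theorem and determines what it can assert at ties. The half-volume result follows because a fixed answer is optimal for half of the values of $p$. Optimality for conjunctions follows because a literal of the conjunction is no more frequent among negative examples than overall.

Theorem 3 assumes exact probabilities and noise-free classes. A natural next step is to find out whether an equally short argument covers smoothed estimates or class noise.

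## Notes

1. Randomizing cannot improve on an optimal answer, since it yields a weighted average of the two losses. Definition 1 therefore agrees with the definition of local optimality as attaining the Bayes rate. A randomized classifier attains that rate iff its answer is optimal with probability one.
2. If the parameters in Equation 1 are unrestricted, $V$ is the triangle $r,s\ge0$, $r+s\le1$.
3. If only one class occurs, the other has score zero and the classifier is correct on every example that occurs. This covers contradictory conjunctions and tautological disjunctions. In all other cases repeated literals can be deleted, so that the literals concern distinct attributes.
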